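\documentclass[oneside,a4paper,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator{\PoA}{\mathsf{PoA}}
\DeclareMathOperator{\SC}{\mathsf{SC}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\paths}{\mathcal{P}}
\newcommand{\flows}{\mathcal{F}}
\newcommand{\act}{\widehat{\mathcal{E}}}
\newcommand{\Vopt}{\widetilde{V}}

\begin{document}

\title[The shape of the price of anarchy]{A Short Proof of the Shape Theorem
for the Price of Anarchy in Affine Routing Games}
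\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The price of anarchy of a nonatomic routing game varies with the traffic
demand. For one origin-destination pair and affine costs with nonnegative
coefficients, Cominetti, Dose, and Scarsini described it between consecutive
breakpoints, the demands at which the set of shortest paths changes. There it
is continuously differentiable, and it is either monotone or first
nonincreasing and then nondecreasing. We give a short elementary proof of this
theorem. The optimal social cost is convex in the demand, whereas the optimal
cost per unit of demand is concave. These two facts together give
differentiability, and the second one gives the shape. We deduce that the price
of anarchy, unless it is identically one, attains its maximum at a breakpoint.
An example shows that a flat stretch can separate the decreasing phase from the
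increasing one.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In a nonatomic routing game a continuum of drivers crosses a network whose
edges become slower as they become more loaded. At a Wardrop equilibrium every
driver follows a fastest path. The resulting total delay may exceed what a
planner could achieve, and the ratio between the two is the \emph{price of
anarchy} (PoA).

With affine costs this ratio never exceeds $4/3$ \citep{RT02}. On a given
network, however, it depends on the demand, and its graph typically consists of
smooth arcs joined at kinks. \citet{CDS24a} explained this picture for networks
with a single origin-destination (OD) pair. Their main result (Theorem~4.4; we
use the numbering of the arXiv version) says that kinks and peaks require a
change in the set of shortest paths at equilibrium. Between two such changes
the PoA is smooth, and it either is monotone or goes down and then up. The
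purpose of this paper is to give a simpler proof.

\subsection{Our contribution}

We work with one OD pair and affine costs with nonnegative coefficients, and we
exclude the degenerate case of a path whose cost is identically zero. At demand
$\mu$ we write the PoA as $\lambda(\mu)/g(\mu)$, where $\lambda$ and $g$ are
the costs \emph{per unit of demand} at equilibrium and at the optimum. The
proof has three steps.
\begin{enumerate}
\item The function $g$ is a minimum of affine functions, hence concave. Since
$\mu g(\mu)$ is convex, $g$ has no kinks.
\item Between breakpoints $\lambda$ is affine, because equilibria with the same
shortest paths can be interpolated.
\item Therefore the numerator $\lambda' g-\lambda g'$ of the derivative of the
PoA is nondecreasing between breakpoints.
\end{enumerate}

The second step is the first part of Proposition~4.2 in \citet{CDS24a}, and we
include its proof. The other two steps, a few lines each, replace the rest of
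their argument. That argument obtains the smoothness of the optimal cost from
Fenchel duality, makes this cost piecewise quadratic through a scaling law
between equilibria and optima, finds the signs of the coefficients by matrix
computations, studies a quotient of quadratics on each piece, and glues the
pieces together. Here we never need to know how the optimal flow depends on the
demand, or where its own breakpoints lie.

One point in the statement needs care. The PoA can be constant on a
subinterval, as it is in Example~5.3 of \citet{CDS24a}. So in their theorem
monotonicity must be read in the weak sense, and the absence of local maxima
must allow for flat stretches. Theorem~\ref{th:shape} is precise about this:
between two breakpoints there is at most one flat stretch, it lies at the
minimum level, and elsewhere the derivative does not vanish.
Example~\ref{ex:flat} shows that the decreasing, flat, and increasing phases
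can all occur in one interval.

\subsection{Related work}

The equilibrium concept comes from \citet{War52} and its variational
description from \citet{BMW56}. The PoA was introduced by \citet{KP99}. Its
oscillations as the demand grows were observed by \citet{YGJ08}, and
\citet{OCW16} linked them to changes in the set of equilibrium routes.
\citet{CCMS20} proved that for polynomial costs it tends to one in light and in
heavy traffic. \citet{KW22} computed equilibria as functions of the demand for
piecewise linear costs.

The closest work, after \citet{CDS24a}, concerns several OD pairs.
\citet{CDS24b} studied the smoothness and the kinks of the PoA along curves of
demands. \citet{WSW26} treated the whole space of demand vectors, again using
perturbation duality for the smoothness of the optimal cost. Their
Proposition~6 extends the result on the location of the maximum: for affine
costs, the maximum over a cell of demands with a common equilibrium support is
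attained on the boundary of the cell. Its proof also interpolates equilibria
along rays. We have compared our argument with only part of that proof, and we
claim no priority for the concavity of $g$ or for its use in locating maxima.
In another direction, \citet{DA26} showed that the shape theorem fails for
costs of the form $a_ex^4+b_e$.

Our tools are classical. Dividing flows by the demand is common in asymptotic
studies such as \citet{CCMS20}. Ruling out kinks by opposite convexity
properties is in the spirit of \citet{BS79}, and of the fact that a function
that is both semiconcave and semiconvex is continuously differentiable
\citep{CS04}. The third step is a one-variable form of the pseudoconvexity of
a positive affine function divided by a positive concave one, which is familiar
in fractional programming \citep[see][]{Man69}. We prove what we need directly,
from elementary properties of convex functions of one variable.

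\subsection{Organization of the paper}

Section~\ref{se:model} describes the model. Section~\ref{se:optimum} carries
out the first step of the proof and Section~\ref{se:shape} the other two.
Section~\ref{se:examples} contains two examples that delimit the statement.

\section{The affine routing model}
\label{se:model}

Fix a finite directed multigraph with edge set $\edges$, an origin $O$, and a
destination $D\neq O$. Let $\paths\ne\varnothing$ be the set of all simple
paths from $O$ to $D$ (for smaller sets of paths, see
Remark~\ref{re:extension}). For a demand $\mu>0$ the feasible flows are
\[
\flows_\mu=\Bigl\{f\in\mathbb{R}_+^{\paths}:\ \sum_{p}f_p=\mu\Bigr\}
=\mu\,\flows_1 .
\]
A flow $f$ puts the load $x_e=\sum_{p\ni e}f_p$ on the edge $e$. This edge then
costs $a_ex_e+b_e$, where $a_e,b_e\ge0$, and the path $p$ costs
$c_p(f)=\sum_{e\in p}(a_ex_e+b_e)$. We write $c(f)=(c_p(f))_{p\in\paths}$.
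Throughout, we assume that every path has an edge with $a_e+b_e>0$. Otherwise
the PoA would be $0/0$ at every demand.

\subsection{Wardrop equilibrium}

A flow $f\in\flows_\mu$ is a \emph{Wardrop equilibrium} if every path with
$f_p>0$ has cost $\lambda=\min_q c_q(f)$. We recall why this \emph{equilibrium
cost} is well defined. The potential $\sum_e(\frac12a_ex_e^2+b_ex_e)$ of
\citet{BMW56} has gradient $c(f)$, so any of its minimizers over the simplex
$\flows_\mu$ is an equilibrium. If $f,\bar f$ are equilibria for the demands
$\mu,\bar\mu$, then $\langle c(f),f\rangle=\mu\lambda$ and
$\langle c(f),\bar f\rangle\ge\bar\mu\lambda$, and symmetrically for $\bar f$.
Hence
\begin{equation}\label{eq:unique}
\sum_e a_e(x_e-\bar x_e)^2=\langle c(f)-c(\bar f),f-\bar f\rangle
\le(\lambda-\bar\lambda)(\mu-\bar\mu).
\end{equation}
Taking $\bar\mu=\mu$, we see that the equilibrium edge costs
$\tau_e=a_ex_e+b_e$, and thus $\lambda=\lambda(\mu)$, depend only on $\mu$.

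\begin{definition}[\citealp{CDS24a}]
The \emph{active network} $\act(\mu)$ consists of the edges that belong to some
path in $\paths$ of equilibrium cost $\lambda(\mu)$. A demand $\mu>0$ is a
\emph{breakpoint} if, for some $\varepsilon>0$, the map $\act$ is constant on
$[\mu-\varepsilon,\mu)$ and on $(\mu,\mu+\varepsilon]$, with two different
values.
\end{definition}

\subsection{Social optimum and price of anarchy}

The \emph{social cost} of a flow is
\[
\SC(f)=\langle c(f),f\rangle=Q(f)+L(f),\qquad\text{where}\quad
Q(f)=\sum_e a_ex_e^2,\quad L(f)=\sum_e b_ex_e .
\]
At an equilibrium it equals $\mu\lambda(\mu)$. We denote the optimal social
cost and its average per unit of demand by
\[
\Vopt(\mu)=\min_{f\in\flows_\mu}\SC(f),\qquad g(\mu)=\frac{\Vopt(\mu)}{\mu}.
\]
Then $\lambda\ge g>0$, and the \emph{price of anarchy} is
\[
\PoA(\mu)=\frac{\mu\lambda(\mu)}{\Vopt(\mu)}=\frac{\lambda(\mu)}{g(\mu)}\ge1 .
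\]

\section{Concavity and differentiability of the average optimal cost}
\label{se:optimum}

The following proposition is all that the shape theorem requires about the
optimum.

\begin{proposition}\label{pr:optimum}
The function $g$ is concave and $C^1$ on $(0,\infty)$.
\end{proposition}

\begin{proof}
Substituting $f=\mu y$ with $y\in\flows_1$ gives
\begin{equation}\label{eq:envelope}
g(\mu)=\min_{y\in\flows_1}\bigl\{L(y)+\mu\,Q(y)\bigr\}.
\end{equation}
As a minimum of affine functions, $g$ is concave. Its one-sided derivatives
therefore exist and satisfy $g'_-\ge g'_+$.

The function $\Vopt$ is convex, since $\SC$ is convex and a convex combination
of optimal flows is feasible for the same combination of their demands. Thus
$\Vopt'_-\le\Vopt'_+$. As $\Vopt'_\pm=g+\mu g'_\pm$, this says that
$g'_-\le g'_+$. So $g$ is differentiable, and a differentiable concave function
is $C^1$.
\end{proof}

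\section{The shape theorem}
\label{se:shape}

\subsection{Equilibrium cost}

We turn to the numerator of the PoA, for which we follow the interpolation
argument of \citet{CDS24a}.

\begin{proposition}\label{pr:equilibrium}
There are finitely many breakpoints, and $\lambda$ is affine on every open
interval of demands that contains none of them.
\end{proposition}

\begin{proof}
The active network determines the set of shortest paths. Indeed, let $T_v$ be
the distance from $O$ to $v$ for the lengths $\tau_e\ge0$. An active edge from
$v$ to $w$ has $\tau_e=T_w-T_v$, so every path in $\paths$ made of active edges
has length $T_D=\lambda$.

Now let the demands $s<t$ have the same active network, hence the same set
$\mathcal R$ of shortest paths, and let $f^s,f^t$ be equilibria for them. For
$\theta\in[0,1]$ the flow $f=(1-\theta)f^s+\theta f^t$ is feasible for
$\mu=(1-\theta)s+\theta t$ and uses only paths in $\mathcal R$. Since costs are
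affine,
\[
c_p(f)=(1-\theta)c_p(f^s)+\theta c_p(f^t)\ge(1-\theta)\lambda(s)+\theta\lambda(t),
\]
with equality exactly when $p\in\mathcal R$. So $f$ is an equilibrium,
$\act(\mu)=\act(s)$, and $\lambda(\mu)=(1-\theta)\lambda(s)+\theta\lambda(t)$.

The level sets of $\act$ thus partition $(0,\infty)$ into finitely many
intervals, some of which may be single points, and $\lambda$ is affine on each.
The breakpoints are exactly the endpoints of these intervals in $(0,\infty)$.
\end{proof}

\subsection{Behavior of the price of anarchy}

Let $\mu_1<\dots<\mu_K$ be the breakpoints, and set $\mu_0=0$ and
$\mu_{K+1}=\infty$.

\begin{theorem}\label{th:shape}
In the affine single-OD game of Section~\ref{se:model}, let
$I=(\mu_k,\mu_{k+1})$ with $0\le k\le K$. Then $\PoA$ is $C^1$ on $I$, and $I$
splits, from left to right, into three possibly empty intervals $I_-,I_0,I_+$
on which $\PoA'$ is respectively negative, zero, and positive.

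In particular, on $I$ the function $\PoA$ is nonincreasing, or nondecreasing,
or first nonincreasing and then nondecreasing with an interior minimum. It has
no local maximum in $I$, except for points near which it is constant and equal
to its minimum over $I$.
\end{theorem}

\begin{proof}
By Proposition~\ref{pr:equilibrium}, $\lambda(\mu)=\alpha+\beta\mu$ on $I$. By
Proposition~\ref{pr:optimum}, $\PoA=\lambda/g$ is then $C^1$ on $I$, with
\[
\PoA'=\frac{N}{g^2},\qquad N=\beta g-\lambda g'.
\]
Take $s<t$ in $I$ and let $m=(g(t)-g(s))/(t-s)$. Concavity gives
$g'(s)\ge m\ge g'(t)$. Since $\beta\,(g(t)-g(s))=m\,(\lambda(t)-\lambda(s))$,
we get
\[
N(t)-N(s)=\lambda(s)\bigl(g'(s)-m\bigr)+\lambda(t)\bigl(m-g'(t)\bigr)\ge0 .
\]
So $N$ is nondecreasing, which yields the three intervals. If $I_-$ and $I_+$
are both nonempty, then so is $I_0$, by continuity. Every point of $I_0$
minimizes $\PoA$ over $I$. A local maximizer lies in $I_0$, so it is also a
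minimizer, and $\PoA$ is constant near it.
\end{proof}

This completes the proof of the shape theorem. To locate the global maximum, as
in Corollary~4.5 of \citet{CDS24a}, we must also examine the first and the last
interval. One could quote the limits of \citet{CCMS20}, but a direct estimate
suffices.

\begin{corollary}\label{co:max}
In the same game, if $K\ge1$, then $\PoA$ attains its maximum over $(0,\infty)$
at a breakpoint. If $K=0$, then $\PoA\equiv1$.
\end{corollary}

\begin{proof}
Put $A=\sum_ea_e$ and $B=\sum_eb_e$. Since $0\le\lambda(\mu)\le A\mu+B$, the
right side of \eqref{eq:unique} tends to zero as $\bar\mu\to\mu$. Hence the
edge costs $\tau_e$, and with them $\lambda$ and $\PoA$, are continuous on
$(0,\infty)$.

Let $x$ and $\tilde x$ be equilibrium and optimal loads for the demand $\mu$.
At equilibrium all paths cost at least $\lambda$, so
$\mu\lambda\le\sum_e(a_ex_e+b_e)\tilde x_e$. From $x_e\tilde x_e\le\mu^2$ we
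get $\mu\lambda\le A\mu^2+\Vopt$. From $2x_e\tilde x_e\le x_e^2+\tilde x_e^2$
we get $2\mu\lambda\le\mu\lambda+\Vopt+B\mu$. Therefore
\begin{equation}\label{eq:gap}
0\le1-\frac1{\PoA(\mu)}\le\frac{\min\{A\mu,B\}}{\lambda(\mu)} .
\end{equation}

On the first interval write $\lambda=\alpha+\beta\mu$, where necessarily
$\alpha\ge0$. If $\alpha>0$, then \eqref{eq:gap} shows that $\PoA$ tends to its
lower bound $1$ as $\mu\to0$, so $I_-$ is empty. If $\alpha=0$, then
$\PoA=\beta\mu/g$, and $g(\mu)/\mu$ is nonincreasing by \eqref{eq:envelope}. In
both cases $\PoA$ is nondecreasing on the first interval.

On the last interval write again $\lambda=\alpha+\beta\mu$, where now
$\beta\ge0$. If $\beta>0$, then $\PoA\to1$ as $\mu\to\infty$ by \eqref{eq:gap},
so $I_+$ is empty. If $\beta=0$, then $\PoA=\alpha/g$, and $g$ is nondecreasing
by \eqref{eq:envelope}. In both cases $\PoA$ is nonincreasing on the last
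interval.

For $1\le k<K$, the maximum over $[\mu_k,\mu_{k+1}]$ is attained at an
endpoint, by Theorem~\ref{th:shape} and continuity. This settles the case
$K\ge1$. If $K=0$, the first and last intervals coincide, so $\PoA$ is
constant. One of $\alpha,\beta$ is positive, so the constant is $1$.
\end{proof}

\begin{remark}\label{re:extension}
The graph was used only in the first paragraph of the proof of
Proposition~\ref{pr:equilibrium}. If breakpoints are defined through the set of
shortest paths rather than the union of their edges, that paragraph can be
dropped, and $\paths$ may be any nonempty set of simple paths. With this
definition the proof of Theorem~\ref{th:shape} also covers several OD pairs $h$
with proportional demands $\mu r_h$, where $r_h>0$. Indeed, we still have
$\flows_\mu=\mu\flows_1$, the interpolation applies to the equilibrium cost
$\lambda_h$ of each pair, and one takes $\lambda=\sum_hr_h\lambda_h$.
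\end{remark}

\section{Examples and counterexamples}
\label{se:examples}

The examples in this section play no role in the proofs. The first one shows
that the three intervals in Theorem~\ref{th:shape} can all have positive
length. In particular, an interior minimizer need not be unique.

\begin{example}\label{ex:flat}
Let $W(b;r,s)$ be the Wheatstone network whose edges have the following costs:
\[
\begin{array}{c|c|c|c|c}
O\to v_1 & O\to v_2 & v_1\to v_2 & v_1\to D & v_2\to D\\ \hline
bx/r & b & 0 & b & bx/s
\end{array}
\]
For $\mu\le r+s$, its two variable-cost edges carry the equilibrium loads
$\min\{\mu,r\}$ and $\min\{\mu,s\}$, and the equilibrium cost is
$b\min\{\mu/r,1\}+b\min\{\mu/s,1\}$. For $\mu>r+s$, the middle edge is
inactive, the demand splits in the ratio $r:s$ between the two outer paths, and
the equilibrium cost is $b+b\mu/(r+s)$.

Connect in series $W(6;1,2)$, $W(1;1,1)$, and one edge of cost $x$. Then add a
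direct edge of constant cost $20$ from the origin to the destination. The
breakpoints are $1,2,3,26/7$, and the equilibrium cost is
\[
\begin{array}{c|c|c|c|c|c}
\mu & (0,1] & [1,2] & [2,3] & [3,26/7] & [26/7,\infty)\\ \hline
\lambda(\mu) & 12\mu & 8+4\mu & 13+3\mu/2 & 7+7\mu/2 & 20
\end{array}
\]
The gradient of the convex function $\SC$ at $f$ is $c(2f)$. So half of an
equilibrium for $2\mu$ is optimal for $\mu$, which is the scaling law of
\citet{RT02}. Substituting these flows, we find
\[
\Vopt(\mu)=
\begin{cases}
-\frac92+13\mu+\frac32\mu^2 & \text{if }1\le\mu\le\frac32,\\[2pt]
7\mu+\frac72\mu^2 & \text{if }\frac32\le\mu\le\frac{13}7,\\[2pt]
20\mu-\frac{169}{14} & \text{if }\frac{13}7\le\mu\le2 .
\end{cases}
\]
With $z_+=\max\{z,0\}$, between the consecutive breakpoints $1$ and $2$ this
gives
\[
\frac1{\PoA(\mu)}=\frac78-
\frac{2\bigl(\frac32-\mu\bigr)_+^2+\frac72\bigl(\mu-\frac{13}7\bigr)_+^2}
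{8\mu+4\mu^2}.
\]
Thus $\PoA=8/7$ on $[3/2,13/7]$ and $\PoA>8/7$ on the rest of $(1,2)$, so that
$I_-=(1,3/2)$ and $I_+=(13/7,2)$. The second derivative jumps at $3/2$, so
$C^1$ cannot be replaced by $C^2$ in Theorem~\ref{th:shape}.
\end{example}

The second example explains why all paths must be available when breakpoints
are defined through edges.

\begin{example}
Join in series two copies of a pair of parallel edges with costs $1$ and $x$,
and forbid the path made of the two edges of cost $x$. Then
$\lambda(\mu)=\min\{1+\mu/2,\,2\}$, and all four edges are active at every
demand. Since $g$ is $C^1$, the PoA has a kink at $\mu=2$, although the active
network never changes. The set of shortest paths does change at $\mu=2$, in
agreement with Remark~\ref{re:extension}.
\end{example}

\section{List of symbols}

\begin{center}
\begin{tabular}{ll}
$a_e,\ b_e$ & slope and intercept of the cost of edge $e$\\
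$c_p(f)$ & cost of path $p$ under the flow $f$\\
$\act(\mu)$ & active network at demand $\mu$\\
$\flows_\mu$ & feasible flows for demand $\mu$\\
$g(\mu)$ & optimal cost per unit of demand\\
$L,\ Q$ & linear and quadratic parts of the social cost $\SC$\\
$\Vopt(\mu)$ & optimal social cost\\
$x_e,\ \tau_e$ & load and equilibrium cost of edge $e$\\
$\lambda(\mu)$ & equilibrium cost\\
$\mu_1,\dots,\mu_K$ & breakpoints
\end{tabular}
\end{center}

\begin{thebibliography}{99}

\bibitem[Beckmann et~al.(1956)]{BMW56}
Beckmann, M.~J., McGuire, C.~B., and Winsten, C.~B. (1956).
\emph{Studies in the Economics of Transportation}. Yale University Press.

\bibitem[Benveniste and Scheinkman(1979)]{BS79}
Benveniste, L.~M. and Scheinkman, J.~A. (1979).
On the differentiability of the value function in dynamic models of economics.
\emph{Econometrica}, 47(3):727--732.

\bibitem[Cannarsa and Sinestrari(2004)]{CS04}
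Cannarsa, P. and Sinestrari, C. (2004).
\emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}.
Birkh\"auser.

\bibitem[Colini-Baldeschi et~al.(2020)]{CCMS20}
Colini-Baldeschi, R., Cominetti, R., Mertikopoulos, P., and Scarsini, M. (2020).
When is selfish routing bad? The price of anarchy in light and heavy traffic.
\emph{Oper. Res.}, 68(2):411--434.

\bibitem[Cominetti et~al.(2024a)]{CDS24a}
Cominetti, R., Dose, V., and Scarsini, M. (2024a).
The price of anarchy in routing games as a function of the demand.
\emph{Math. Program.}, 203:531--558. arXiv:1907.10101.

\bibitem[Cominetti et~al.(2024b)]{CDS24b}
Cominetti, R., Dose, V., and Scarsini, M. (2024b).
Phase transitions of the price-of-anarchy function in multi-commodity routing
games. \emph{Transportation Res. Part B}, 182:102922. arXiv:2305.03459.

\bibitem[D'Ambrosio(2026)]{DA26}
D'Ambrosio, I. (2026).
An exact counterexample to affine-like price-of-anarchy shape in quartic BPR
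routing. arXiv:2609.26179.

\bibitem[Klimm and Warode(2022)]{KW22}
Klimm, M. and Warode, P. (2022).
Parametric computation of minimum-cost flows with piecewise quadratic costs.
\emph{Math. Oper. Res.}, 47(1):812--846.

\bibitem[Koutsoupias and Papadimitriou(1999)]{KP99}
Koutsoupias, E. and Papadimitriou, C. (1999).
Worst-case equilibria. In \emph{STACS 99}, volume 1563 of \emph{Lecture Notes
in Comput. Sci.}, pages 404--413. Springer.

\bibitem[Mangasarian(1969)]{Man69}
Mangasarian, O.~L. (1969). \emph{Nonlinear Programming}. McGraw-Hill.

\bibitem[O'Hare et~al.(2016)]{OCW16}
O'Hare, S.~J., Connors, R.~D., and Watling, D.~P. (2016).
Mechanisms that govern how the price of anarchy varies with travel demand.
\emph{Transportation Res. Part B}, 84:55--80.

\bibitem[Roughgarden and Tardos(2002)]{RT02}
Roughgarden, T. and Tardos, \'E. (2002).
How bad is selfish routing? \emph{J. ACM}, 49(2):236--259.

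\bibitem[Wang et~al.(2026)]{WSW26}
Wang, J., Shao, H., and Wu, T. (2026).
Regularity of the price of anarchy in routing games over the multivariate
demand space. arXiv:2610.16185.

\bibitem[Wardrop(1952)]{War52}
Wardrop, J.~G. (1952).
Some theoretical aspects of road traffic research.
\emph{Proc. Inst. Civil Engineers, Part II}, 1:325--378.

\bibitem[Youn et~al.(2008)]{YGJ08}
Youn, H., Gastner, M.~T., and Jeong, H. (2008).
Price of anarchy in transportation networks: efficiency and optimality control.
\emph{Phys. Rev. Lett.}, 101(12):128701.

\end{thebibliography}

\end{document}
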